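# On the existence of strong functional observers for polynomial families and partial differential systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear evolution equations on $\mathbb R^d$ with constant coefficients and unknown inputs are considered, for signals that are tempered in space. Three properties are proved equivalent: strong$^\star$ functional detectability, the existence of a continuous causal estimator of any kind, and the existence of an observer that is itself a partial differential system and takes no time derivative of the measurement. This observer may have to invert one spatial operator with nonvanishing symbol. Algebraic existence conditions, decidable for rational data, are given with and without this inversion. They also yield the optimal exponential rate in Sobolev norms, when a finite loss of derivatives is allowed. The proofs rest on a result of independent interest. A polynomial family of systems that is detectable at each point of a closed semialgebraic parameter set, bounded or not, has a polynomial stabilizing output injection.

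## I. Introduction

The subject of this paper is the estimation problem of [Hautus, 1983]. A plant

$$\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Ex+Fu \tag{1}$$

has a state $x$ with $n$ components, an unknown input $u$, a measurement $y$ and an output $z$ to be estimated. One looks for a system

$$\Omega:\qquad \dot\xi=G\xi+Hy,\qquad \hat z=Q\xi+Ry \tag{2}$$

such that $z-\hat z\to0$ whatever the input and the initial states.

For real matrices, Hautus proved that $\Omega$ exists exactly when $y\to0$ forces $z\to0$. This property is called strong$^\star$ functional detectability. It is studied through invariant zeros and Toeplitz kernels in [Di Loreto and Ebérard, 2025], and through finite rank tests in [Darouach, 2026]. The approach through zeros relies on the Smith form and on a lemma of [Brands and Hautus, 1982], hence on a principal ideal domain.

We ask whether the equivalence holds beyond that setting. The entries of the matrices are now polynomials in $d$ parameters, or differential operators in $d$ space variables, and $\Omega$ is required to be of the same nature. Solving the problem separately at each parameter value or spatial frequency is then not enough (Examples 3 and 4).

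Observers and regulators over rings, and observers for multidimensional systems, have been related to equations over stable fractions [Hautus and Sontag, 1980; Khargonekar and Sontag, 1982; Bisiacco and Valcher, 2004; Scheicher and Oberst, 2013]. The difficulty is to pass from the absence of unstable zeros to a stable denominator. On compact parameter sets, approximation arguments are available [Kamen and Khargonekar, 1984]. On the whole parameter space, polynomial stabilizing gains are known for families that are controllable at every point [Sontag, 1985]. For partial differential systems, Riccati equations solved at each frequency give convolution gains, which are in general not differential operators [Bamieh et al., 2002].

Spatial frequencies are unbounded, and stable zeros cannot be moved. We therefore need families that are only detectable, with several unbounded parameters. To our knowledge, this case had not been settled.

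The contributions are as follows.

- Pointwise detectability on a closed semialgebraic set gives a static polynomial gain (Theorem 7).
- Two ideals decide whether the observer equations with unknown input have a stable solution for such families (Theorem 10).
- Hautus' equivalence holds for every constant-coefficient system (1) on $\mathbb R^d$ with tempered signals, provided $\Omega$ may invert one operator with nonvanishing symbol (Theorem 11). No well-posedness, constant rank or relative degree assumption is made on $\Sigma$.
- Purely differential observers and optimal rates are characterized (Theorems 13 and 15).

Section VII also shows that the order of the observer cannot be bounded in terms of the dimensions of the plant.

## II. Notations

Write $\mathbb C^+=\{s:\operatorname{Re}s\ge0\}$, and let $^*$ denote conjugate transposition. Let $K\subseteq\mathbb R^d$ be closed and semialgebraic, with points $\omega$. A *coefficient ring* on $K$ is a Noetherian $\mathbb R$-algebra $\mathcal R$ of continuous semialgebraic functions $K\to\mathbb C$ that contains $1$ and $|\omega|^2$ and is closed under complex conjugation. We use three examples:

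- the real polynomial functions on $K$;
- the ring $\mathcal D=\mathbb R[\zeta]$, where $\zeta=i\omega$ and $K=\mathbb R^d$;
- the ring $\mathcal O$ of fractions $a/b$, with $a,b\in\mathcal D$ and $b$ nowhere zero on $\mathbb R^d$.

A square matrix over $\mathcal R$, or a monic polynomial in $\mathcal R[s]$, is *Hurwitz* if it has no eigenvalue, or root, in $\mathbb C^+$ at any $\omega\in K$. A *proper stable* matrix is a quotient $X/\delta$, with $X$ a matrix over $\mathcal R[s]$, $\delta$ monic and Hurwitz, and $\deg X\le\deg\delta$. Degrees refer to $s$.

For $\Sigma$ over $\mathcal R$, set

$$P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix},\qquad \tilde P(w)=\begin{bmatrix}I-wA&-wB\\ C&D\end{bmatrix}.$$

Let $\mathcal I$ be the ideal of all $\delta\in\mathcal R[s]$ such that

$$\delta\,[E\ \ F]=[M_0\ \ N_0]\,P \tag{3}$$

for some matrices $M_0,N_0$ over $\mathcal R[s]$. Its common zeros form the set $\mathcal Z\subseteq\mathbb C\times K$ of *functional zeros*. Put $\mathcal Z^+=\mathcal Z\cap(\mathbb C^+\times K)$.

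Identity (3) is *proper of degree $\nu$* if $\deg\delta\le\nu$ and $\deg N_0\le\nu$. Its first block column then gives $\deg M_0<\nu$. Let $\mathcal J\subseteq\mathcal R$ be the set of coefficients of $s^\nu$ in $\delta$, over all $\nu$ and all proper identities of degree $\nu$. Setting $w=1/s$ and multiplying (3) by $w^\nu$ shows that

$$\mathcal J=\{\gamma(0):\ \gamma\in\mathcal R[w],\ \gamma\,[E\ \ F]=X\tilde P\text{ for some }X\text{ over }\mathcal R[w]\}. \tag{4}$$

In particular, $\mathcal J$ is an ideal.

## III. Preliminaries

A *partial differential system* is a system (1) over $\mathcal D$, where $\zeta_j$ acts as $\partial_j=\partial/\partial r_j$ in the space variable $r\in\mathbb R^d$. Signals take values in the space $\mathcal S'$ of complex tempered distributions. Continuity, derivatives and limits in time are understood after pairing with each Schwartz function $\varphi\in\mathcal S$. A *trajectory* is a solution of (1) on $[0,\infty)$ with $u$ continuous and $x$ continuously differentiable.

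Elements of $\mathcal O$ act on $\mathcal S'$ as Fourier multipliers (Lemma 17, in appendix). With a common denominator $b$, a system (2) over $\mathcal O$ reads

$$b(\partial)\dot\xi=G_0(\partial)\xi+H_0(\partial)y,\qquad b(\partial)\hat z=Q_0(\partial)\xi+R_0(\partial)y .$$

**Definition 1.** A partial differential system $\Sigma$ is *strong$^\star$ functional detectable* if, on every trajectory, $y(t)\to0$ implies $z(t)\to0$ as $t\to\infty$.

**Definition 2.**

(i) A *strong functional observer* for $\Sigma$ is a system (2) over $\mathcal O$, with $G$ Hurwitz, such that $z-\hat z\to0$ for every trajectory and every $\xi(0)$. It is *differential* if its entries lie in $\mathcal D$.

(ii) A *continuous causal estimator* is a map from continuous signals $y$ to signals $\hat z$ such that $z-\hat z\to0$ on every trajectory, and such that for each $t_0$:

- $\hat z(t_0)$ depends only on the restriction of $y$ to $[0,t_0]$;
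- $\hat z_k(t_0)\to\hat z(t_0)$ whenever $y_k\to y$ uniformly on $[0,t_0]$.

Such an estimator may be nonlinear, time-varying and nonlocal.

Fixing $\omega$ in (1) gives a finite-dimensional *frozen* system. In the next two examples every frozen system has an observer of gain at most one, and yet Definition 1 fails.

**Example 3.** Take $d=2$, no state, $y=(\partial_1^2+\partial_2^2)u$ and $z=\partial_1\partial_2u$. The frozen systems satisfy $z=\omega_1\omega_2|\omega|^{-2}y$ for $\omega\neq0$, and $z=0$ for $\omega=0$. However, $u=r_1r_2$ gives $y=0$ and $z=1$.

**Example 4.** Take $d=1$, $\dot x=u$, $y=x-\partial^2u$ and $z=x$. The frozen observers are $1/(1+\omega^2s)$. However, $x=r^2\theta+2\dot\theta$ gives $y=r^2\theta$. For $\theta(t)=(1+t)^{-1}\sin t^2$, the measurement tends to zero and $z$ does not.

The result to be extended is the following.

**Theorem 5** [Hautus, 1983, Theorem 3.2]. *For real constant matrices, the following statements are equivalent:*

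1. *$\Sigma$ is strong$^\star$ functional detectable.*
2. *$\Sigma$ has a strong functional observer.*
3. *There are proper stable matrices $M,N$ with*
$$[M\ \ N]\,P=[E\ \ F]. \tag{5}$$

**Remark 6.** Observers will be obtained from the classical constrained Sylvester equations

$$TA-GT=HC,\qquad TB=HD,\qquad E=QT+RC,\qquad F=RD. \tag{6}$$

Under (6), $\varepsilon=Tx-\xi$ satisfies $\dot\varepsilon=G\varepsilon$ and $z-\hat z=Q\varepsilon$, for any input.

## IV. Polynomial output injection

**Theorem 7.** *Let $A,C$ be matrices over a coefficient ring $\mathcal R$. There is a matrix $L$ over $\mathcal R$ with $A-LC$ Hurwitz if and only if $(A(\omega),C(\omega))$ is detectable for every $\omega\in K$.*

*In that case, if a gain $L_0$ over $\mathcal R$ is stabilizing on $K\cap\{|\omega|\le\varrho\}$, then $L$ can be chosen arbitrarily close to $L_0$, uniformly on that set.*

The proof builds a Lyapunov matrix on each set where the unobservable subspace has constant dimension. These matrices are then added, with polynomial weights given by Lemma 16 (in appendix). Step 1 is Bass's shifted Lyapunov equation. The use of an adjugate in place of an inverse, in Step 4, is known from the controllable case [Sontag, 1985].

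**Proof.** Necessity is clear. For sufficiency, we first note that Lyapunov equations can be solved in $\mathcal R$ up to a scalar. Let $\Phi$ and $S=S^*$ be matrices over $\mathcal R$. Let $\Delta\in\mathcal R$ be the determinant of the linear map $\mathcal L:Y\mapsto\Phi^*Y+Y\Phi$. Then $Y=\bar\Delta\,(\operatorname{adj}\mathcal L)(S)$ has entries in $\mathcal R$ and

$$\Phi^*Y+Y\Phi=|\Delta|^2S. \tag{7}$$

This $Y$ is Hermitian, since it is the unique solution where $\Delta\ne0$ and is zero elsewhere. Moreover, $\Delta\neq0$ wherever $\Phi$ or $-\Phi$ is Hurwitz.

*Step 1: a Gramian.* Put $\beta=1+\operatorname{tr}A^*A>\|A\|$. Equation (7) with $\Phi=A+\beta I$ and $S=C^*C$ gives $X$ and a scalar $a>0$, both over $\mathcal R$, with

$$A^*X+XA+2\beta X=aC^*C. \tag{8}$$

Thus

$$X=a\int_0^\infty e^{-2\beta t}e^{-A^*t}C^*Ce^{-At}\,dt\ \ge0 ,$$

and the kernel of $X(\omega)$ is the unobservable subspace $\mathcal N(\omega)$. This subspace is $A$-invariant. By detectability, $A$ is Hurwitz on it.

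*Step 2: one rank at a time.* Write $\det(tI+X)=\sum_{j=0}^n\sigma_jt^{n-j}$, and set

$$K_j=\{\omega\in K:\operatorname{rank}X\le j\},\qquad K_{-1}=\emptyset .$$

These sets are closed and semialgebraic. The function $\sigma_j\in\mathcal R$ is positive on $K_j\setminus K_{j-1}$ and zero on $K_{j-1}$. Define

$$\Pi_j=\sum_{l=0}^j(-1)^l\sigma_{j-l}X^l,\qquad \Phi_j=A\Pi_j+\Pi_j-\sigma_jI .$$

On $K_j\setminus K_{j-1}$, the matrix $\Pi_j$ is the product of the factors $\lambda I-X$ over the $j$ nonzero eigenvalues $\lambda$ of $X$. So it equals $\sigma_j$ times the orthogonal projector onto $\mathcal N$. There, $\Phi_j$ acts as $\sigma_jA$ on $\mathcal N$ and as $-\sigma_jI$ on $\mathcal N^\perp$, and is Hurwitz.

Let $Y_j$ be $\sigma_j$ times the solution of (7) for $\Phi=\Phi_j$ and $S=-I$. Then $Y_j=0$ on $K_{j-1}$. On $K_j\setminus K_{j-1}$, we have $Y_j>0$, and the form $A^*Y_j+Y_jA$ is negative definite on $\mathcal N$.

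*Step 3: gluing.* Let $\mathbb S$ be the unit sphere of $\mathbb C^n\times\mathbb C^n$. For Hermitian $Y$ over $\mathcal R$, define on $K\times\mathbb S$

$$\psi_Y(\omega,v,h)=v^*Yv-h^*(A^*Y+YA)h .$$

Consider the increasing sequence of closed semialgebraic sets

$$Z_j=\{(\omega,v,h)\in K_j\times\mathbb S:\ Xv=Xh=0\}.$$

By Step 2, $\psi_{Y_j}$ is positive on $Z_j\setminus Z_{j-1}$ and zero on $Z_{j-1}$.

Suppose $\psi_Y>0$ on $Z_{j-1}$, which holds for any $Y$ when $j=0$. Apply Lemma 16 on $Z_j$ with $f=\psi_Y$ and $g=\psi_{Y_j}$. It gives a real $\mu\in\mathcal R$ such that $\psi_{Y+\mu Y_j}>0$ on $Z_j$. By induction, there is a Hermitian $Y$ over $\mathcal R$ with $\psi_Y>0$ on $Z_n$.

*Step 4: the gain.* By (8), the function

$$g=v^*Xv+2\beta\,h^*Xh=\psi_X+a|Ch|^2$$

is nonnegative on $K\times\mathbb S$ and vanishes exactly on $Z_n$. Lemma 16 gives $\mu$ with $\psi_Y+\mu g>0$. Put $W=Y+\mu X$. Then $\psi_W>0$ wherever $Ch=0$. In particular, taking $h=0$ shows that $W>0$.

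A last application of Lemma 16 gives $\mu'$ with

$$\psi_W+2\mu'\det W\,|Ch|^2>0\quad\text{on }K\times\mathbb S .$$

Set $L=\mu'(\operatorname{adj}W)C^*$, so that $WLC=\mu'\det W\,C^*C$. Taking $v=0$ yields

$$(A-LC)^*W+W(A-LC)<0\quad\text{on }K .$$

Hence $A-LC$ is Hurwitz.

For the second assertion, replace $A$ by $A-L_0C$, and start Step 3 from the solution $Y$ of (7) with $\Phi=A$ and $S=-I$. Then $\psi_Y>0$ on the compact part of $K\times\mathbb S$ where $|\omega|\le\varrho$. By Lemma 16, each successive weight can be taken so small there that this positivity persists. Finally $\mu'$, and hence the correction to $L_0$, can be taken arbitrarily small there. $\Box$

The next consequence takes the place of the Smith form.

**Corollary 8.** *Let an ideal of $\mathcal R[s]$ contain a monic polynomial $f$ and have no common zero in $\mathbb C^+\times K$. Then it contains a monic Hurwitz polynomial of the same degree as $f$.*

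**Proof.** Let $\nu=\deg f$. The case $\nu=0$ is trivial. Otherwise, dividing generators by $f$, we see that the ideal is generated by $f$ and finitely many polynomials $g_1,\dots,g_l$ of degree less than $\nu$.

Put $\pi(s)=(1,s,\dots,s^{\nu-1})^\top$. Define the companion matrix $\mathbf A$ and the coefficient matrix $\mathbf C$ by

$$(sI-\mathbf A)\pi=(0,\dots,0,f)^\top,\qquad \mathbf C\pi=(g_1,\dots,g_l)^\top .$$

Each eigenvector of $\mathbf A(\omega)$ is a multiple of $\pi(\lambda)$, where $f(\lambda,\omega)=0$. So $(\mathbf A,\mathbf C)$ is detectable on $K$.

Take $L$ from Theorem 7. The entries of $(sI-\mathbf A+L\mathbf C)\pi$ belong to the ideal. Multiply by the adjugate of $sI-\mathbf A+L\mathbf C$ and read the first entry. This shows that $\det(sI-\mathbf A+L\mathbf C)$ belongs to the ideal. $\Box$

**Remark 9.** Without a monic element, even a nonmonic stable element may fail to exist. The ideal $(1-\omega_2s^2,\ \omega_1^2+\omega_2^2s)$ of $\mathbb R[\omega_1,\omega_2,s]$ has no common zero in $\mathbb C^+\times\mathbb R^2$. Suppose one element $f$ has no zero there, with $f(0,0,0)>0$, and put $f_\tau(s)=f(s,\tau^3,\tau^4)$.

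Both generators vanish at $s=-\tau^{-2}$, so $f_\tau=(1+\tau^2s)g_\tau$. The stable polynomial $g_\tau$ has nonnegative coefficients and tends to $f_0$ as $\tau\to0$. With $\nu=\deg f_0$, the coefficient of $s^{\nu+1}$ in $f_\tau$ is therefore at least $c\tau^2$ for some $c>0$ and small $\tau$. This contradicts $f_\tau=f_0+O(\tau^3)$.

## V. Observer equations over a coefficient ring

As in [Di Loreto and Ebérard, 2025], stability and properness can be tested separately.

**Theorem 10.** *For $\Sigma$ over a coefficient ring $\mathcal R$, the following statements are equivalent:*

1. *Equations (6) have a solution over $\mathcal R$, of some order, with $G$ Hurwitz.*
2. *Equation (5) has a proper stable solution over $\mathcal R$.*
3. *$\mathcal Z^+=\emptyset$ and $\mathcal J=\mathcal R$.*

**Proof.** $1\Rightarrow2$. Take $M=Q(sI-G)^{-1}T$ and $N=Q(sI-G)^{-1}H+R$.

$2\Rightarrow3$. Clearing the denominator gives a proper identity (3) of degree $\deg\delta$, with $\delta$ monic and Hurwitz.

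$3\Rightarrow2$. Since $1\in\mathcal J$, there is an identity $\delta_1[E\ \ F]=X_1P$ with $\delta_1$ monic and $\deg X_1\le\deg\delta_1$. Corollary 8, applied to $\mathcal I$, gives a second identity $\delta_2[E\ \ F]=X_2P$ with $\delta_2$ monic and Hurwitz.

Write $(s+1)^k=\pi\delta_1+\rho$ with $\deg\rho<\deg\delta_1$. Then

$$(s+1)^k\delta_2\,[E\ \ F]=(\delta_2\pi X_1+\rho X_2)\,P .$$

The term $\delta_2\pi X_1$ has degree at most $k+\deg\delta_2$. The degree of $\rho X_2$ is bounded independently of $k$. For large $k$, division by $(s+1)^k\delta_2$ gives a proper stable solution.

$2\Rightarrow1$. Take a proper identity (3) of degree $\nu$ with $\delta=s^\nu+\sum_{j<\nu}a_js^j$ Hurwitz. Multiplying by $s+1$ if needed, assume $\nu\ge1$. Expand

$$M_0=\sum_{j<\nu}T_js^j,\qquad N_0=\delta R+\sum_{j<\nu}H_js^j .$$

The coefficient of $s^\nu$ in (3) gives $E=T_{\nu-1}+RC$ and $F=RD$. With $T_{-1}=0$, the other coefficients give

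$$T_jA=T_{j-1}-a_jT_{\nu-1}+H_jC,\qquad T_jB=H_jD\qquad(0\le j<\nu).$$

These are equations (6), with $T$ the stack of the $T_j$, for the observer

$$\dot\xi_j=\xi_{j-1}-a_j\xi_{\nu-1}+H_jy,\qquad \hat z=\xi_{\nu-1}+Ry,\qquad \xi_{-1}=0 .$$

The characteristic polynomial of its state matrix is a power of $\delta$. $\Box$

## VI. Strong$^\star$ functional detectability

In this section $\Sigma$ is a partial differential system, and $\mathcal I,\mathcal J$ are computed over $\mathcal D$. Clearing denominators shows that the corresponding ideals over $\mathcal O$ are $\mathcal I\mathcal O[s]$ and $\mathcal J\mathcal O$. So $\mathcal Z$ is the same for both rings.

Moreover, $\mathcal J\mathcal O=\mathcal O$ exactly when $\mathcal J$ has no common zero $\omega\in\mathbb R^d$. Indeed, the sum of the squared moduli of its generators is then a unit of $\mathcal O$.

**Theorem 11.** *For a partial differential system $\Sigma$, the following statements are equivalent:*

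1. *$\Sigma$ is strong$^\star$ functional detectable.*
2. *$\Sigma$ has a continuous causal estimator.*
3. *$\Sigma$ has a strong functional observer over $\mathcal O$.*
4. *Equation (5) has a proper stable solution over $\mathcal O$.*
5. *$\mathcal Z^+=\emptyset$, and $\mathcal J$ has no common zero $\omega\in\mathbb R^d$.*

The proof needs an intermediate result, which turns each failure of statement 5 into trajectories. Its first part is the classical construction of exponential-polynomial solutions, see [Hörmander, 1990, Chapter VII].

**Lemma 12.**

*(i) If $\mathcal Z^+\ne\emptyset$, some trajectory has $y=0$ and $z\not\to0$.*

*(ii) Suppose $\mathcal J$ has a common zero $\omega_0\in\mathbb R^d$. Then there are $z_*\neq0$ and a finite-dimensional space $\mathcal V\subset\mathcal S'$ with the following property. For $t_0\ge1$ and $0<\epsilon<1/2$, some trajectory with components in $\mathcal V$ is supported in $[t_0-\epsilon,t_0+\epsilon]$ and satisfies*

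$$\sup_t\|y(t)\|=O(\epsilon),\qquad z(t_0)=z_*+O(\epsilon),$$

*with constants independent of $t_0$.*

**Proof.** (i) Let $(s_0,\omega_0)\in\mathcal Z^+$. Lemma 18 (in appendix), applied to $P$ at $(s_0,i\omega_0)$, gives a functional $\ell$. It depends only on a finite Taylor expansion at that point, so it applies to rows of entire functions.

Let $\mathbf e_l$ be the unit rows, and let $(x,u)$ be the column with entries $\ell(e^{st+\zeta\cdot r}\mathbf e_l)$. For any polynomial row $g(s,\zeta)$,

$$g(\partial_t,\partial)\begin{bmatrix}x\\u\end{bmatrix}=\ell(e^{st+\zeta\cdot r}g).$$

Taking for $g$ the rows of $P$ shows that $(x,u)$ is a trajectory with $y=0$. Taking the rows of $[E\ \ F]$ shows that $z(0,0)\ne0$. So $z$ is $e^{s_0t+i\omega_0\cdot r}$ times a nonzero polynomial in $(t,r)$. As $\operatorname{Re}s_0\ge0$, it does not tend to zero.

(ii) By (4), Lemma 18 applies to $\tilde P$ at $(w,\zeta)=(0,i\omega_0)$. It gives $\ell$ and an integer $k$. Let $\mathcal V$ consist of the products of $e^{i\omega_0\cdot r}$ with polynomials in $r$ of degree less than $k$. This space is invariant under $\mathcal D$.

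For $j\ge0$, let $(x_j,u_j)$ be the column with entries $\ell(w^je^{\zeta\cdot r}\mathbf e_l)\in\mathcal V$. It is zero for $j\ge k$. The rows of $\tilde P$ give

$$x_j=Ax_{j+1}+Bu_{j+1},\qquad Cx_j+Du_j=0 . \tag{9}$$

Put $z_j=Ex_j+Fu_j$, so that $z_0\neq0$. Let $j_*$ be the largest index with $z_{j_*}\ne0$, and set $z_*=z_{j_*}$.

Let $\chi$, of degree $\kappa$, be the characteristic polynomial of $A$ acting on $\mathcal V^n$. Then

$$g(s)=\chi(s)(sI-A)^{-1}(Ax_0+Bu_0)$$

is a polynomial of degree less than $\kappa$ with coefficients in $\mathcal V^n$. For a smooth scalar function $\vartheta(t)$, put

$$\theta=\chi(\partial_t)\vartheta,\qquad x=\sum_jx_j\theta^{(j)}+g(\partial_t)\vartheta,\qquad u=\sum_ju_j\theta^{(j)} .$$

By (9), the two sums contribute $-(Ax_0+Bu_0)\theta$ to $\dot x-Ax-Bu$. The term $g(\partial_t)\vartheta$ contributes the opposite, so $(x,u)$ is a trajectory.

Its measurement $y=Cg(\partial_t)\vartheta$ involves only derivatives of $\vartheta$ of order less than $\kappa$. Its output $z$ equals $z_*\vartheta^{(\kappa+j_*)}$ plus terms with lower derivatives. Choose $\vartheta_0$ smooth and supported in $(-1,1)$, with $\vartheta_0^{(\kappa+j_*)}(0)=1$. Then

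$$\vartheta(t)=\epsilon^{\kappa+j_*}\vartheta_0\big((t-t_0)/\epsilon\big)$$

gives the required trajectory. $\Box$

**Proof** (of Theorem 11). Statements 4 and 5 are equivalent by Theorem 10. That theorem, Remark 6 and Lemma 17 also give $5\Rightarrow3$.

$3\Rightarrow1$ and $3\Rightarrow2$. If $y\to0$, then $\hat z\to0$ by Lemma 17, hence $z\to0$. By the same lemma, the observer with $\xi(0)=0$ is a continuous causal estimator.

$1\Rightarrow5$. Lemma 12(i) forces $\mathcal Z^+=\emptyset$. If $\mathcal J$ has a common zero in $\mathbb R^d$, add the trajectories of Lemma 12(ii) for $t_0=1,2,\dots$, with widths $\epsilon$ tending to zero. Their supports are disjoint. The sum is a trajectory with $y\to0$, while $z\to z_*\ne0$ along the integers.

$2\Rightarrow5$. All trajectories with $y=0$ receive the same estimate as the zero trajectory, and this estimate tends to zero. So Lemma 12(i) again forces $\mathcal Z^+=\emptyset$.

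Suppose $\mathcal J$ has a common zero in $\mathbb R^d$. Choose $\varphi$ with $\langle z_*,\varphi\rangle=3$, and write $e(t)=\langle z(t)-\hat z(t),\varphi\rangle$. Start from the zero trajectory and treat $t_0=1,2,\dots$ in turn:

- If $|e(t_0)|\ge1$, change nothing.
- Otherwise, add the trajectory of Lemma 12(ii). By continuity of the estimator, the new error tends to $e(t_0)+3$ as $\epsilon\to0$. Choose $\epsilon$ so that its modulus is at least $1$.

By causality, later additions do not change $e(t_0)$. The locally finite sum is a trajectory with $|e|\ge1$ at every positive integer, a contradiction. $\Box$

We next determine when no spatial operator has to be inverted. Given any $\Omega$, put

$$N=Q(sI-G)^{-1}H+R,\qquad M=(E-NC)(sI-A)^{-1}. \tag{10}$$

The transfer matrix from $u$ to $z-\hat z$ is $MB+F-ND$. It vanishes exactly when (5) holds. In that case, multiplying (5) by the monic polynomial

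$$\chi=\det(sI-A)\det(sI-G) \tag{11}$$

gives a proper identity (3) of degree $\deg\chi$ over the ring of $\Omega$.

**Theorem 13.** *A partial differential system has a differential strong functional observer if and only if $\mathcal Z^+=\emptyset$ and $\mathcal J$ has no common zero $\zeta\in\mathbb C^d$.*

**Proof.** By Hilbert's Nullstellensatz, the second condition means $\mathcal J=\mathcal D$. Sufficiency follows from Theorem 10 over $\mathcal D$, Remark 6 and Lemma 17.

Conversely, Theorem 11 gives $\mathcal Z^+=\emptyset$. Fix $\omega$ and a large real $s$. Take $u=e^{st+i\omega\cdot r}u_0$, $x=(sI-A)^{-1}Bu$ and $\xi=(sI-G)^{-1}Hy$. The error is $(MB+F-ND)u$. It tends to zero, so it vanishes. Thus (5) holds, and (11) gives $1\in\mathcal J$. $\Box$

For rational data, generators of $\mathcal I$ and $\mathcal J$ are obtained from (3) and (4) by Gröbner basis computations of module quotients. The conditions of Theorems 11 and 13 are then decided by real quantifier elimination.

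**Example 14** (Examples 3 and 4 continued). In Example 3, $\mathcal I=(|\omega|^2)$, so $\mathcal Z^+\neq\emptyset$. In Example 4, $\mathcal I=(1+\omega^2s)$ and $\mathcal Z^+=\emptyset$, but $\mathcal J=(\omega^2)$ vanishes at $\omega=0$.

For $y=(1-\partial^2)u$ and $z=u$, one has $\mathcal Z=\emptyset$ and $\mathcal J=(1+\omega^2)$. This system has an observer over $\mathcal O$ but no differential observer.

The same ideals govern square integrable signals. Below, $\|\cdot\|_k$ is the norm of the Sobolev space $H^k(\mathbb R^d)$.

**Theorem 15.** *Let $\Sigma$ be a partial differential system, let $\mathcal R$ be $\mathcal D$ or $\mathcal O$, and let $\alpha>0$.*

*(i) Assume $\mathcal J\mathcal R=\mathcal R$ and $\operatorname{Re}s<-\alpha$ on $\mathcal Z$. Then there are a strong functional observer over $\mathcal R$ and constants $c,k$ with the following property. When the observer is fed with $y+\eta$, where $\eta$ is continuous in $H^k$,*

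$$\|z(t)-\hat z(t)\|_0\le ce^{-\alpha t}\big(\|x(0)\|_k+\|\xi(0)\|_k\big)+c\sup_{\tau\le t}\|\eta(\tau)\|_k . \tag{12}$$

*(ii) Assume some system (2) over $\mathcal R$ satisfies (12), with $\eta=0$, for all $L^2$-valued signals whose spatial spectrum lies in a bounded set. Then $\mathcal J\mathcal R=\mathcal R$ and $\operatorname{Re}s\le-\alpha$ on $\mathcal Z$.*

*Hence, if some rate $\alpha>0$ is achievable, the supremum of the achievable rates is $-\sup_{\mathcal Z}\operatorname{Re}s$.*

**Proof.** (i) Replacing $A$ by $A+\alpha I$ shifts $\mathcal Z$ by $\alpha$ and leaves $\mathcal J$ unchanged. Theorem 10 therefore gives a solution of (6) with $G+\alpha I$ Hurwitz. By Lemma 17, $e^{\alpha t}\|e^{tG(\omega)}\|$ is bounded by a polynomial in $|\omega|$, uniformly in $t\ge0$. Now

$$\dot\varepsilon=G\varepsilon-H\eta,\qquad z-\hat z=Q\varepsilon-R\eta,$$

and Plancherel's theorem gives (12).

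(ii) With zero initial states, the error vanishes for all the inputs considered. So the matrices (10) satisfy (5), and $\mathcal J\mathcal R=\mathcal R$ by (11).

Take now $u=0$ and initial states with Fourier transforms $\varphi(\omega)x_0$ and $\varphi(\omega)\xi_0$. Letting $|\varphi|^2$ concentrate at one frequency in (12) shows that each frozen error is $O(e^{-\alpha t})$. Its Laplace transform is $Mx_0-Q(sI-G)^{-1}\xi_0$. So at every $\omega$, the poles of $M$ and $N$ satisfy $\operatorname{Re}s\le-\alpha$.

Let $\delta$ be the monic least common denominator of $[M\ \ N]$ over the fraction field of $\mathcal R$. It divides the polynomial $\chi$ of (11). As $\mathcal R$ is a unique factorization domain, Gauss's lemma puts $\delta$ and $\chi/\delta$ in $\mathcal R[s]$. Dividing $\chi[M\ \ N]$ by the monic polynomial $\chi/\delta$ shows that $\delta[M\ \ N]$ has entries in $\mathcal R[s]$. Hence $\delta$ vanishes on $\mathcal Z$.

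Over the fraction field, $\delta$ and the entries of $\delta[M\ \ N]$ satisfy a Bézout identity. So for a dense set of frequencies, every root of $\delta$ is a pole of the frozen matrix $[M\ \ N]$. By continuity, the roots of $\delta$ satisfy $\operatorname{Re}s\le-\alpha$ at all frequencies. $\Box$

## VII. Discussion

### A. Finite-dimensional systems: $d=0$

Here Theorem 11 contains Theorem 5. The condition $\mathcal Z^+=\emptyset$ says that (5) has a stable solution. In [Di Loreto and Ebérard, 2025] this is expressed by equalities of normal ranks and of unstable invariant zeros. The condition $\mathcal J=\mathbb R$ says that (5) has a proper solution, which is expressed there by inclusions of Toeplitz kernels.

We do not use the reformulation of these inclusions by supremal invariant subspaces given in that paper, because it does not imply properness as stated. For its example

$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad y=x_1+x_2,\qquad z=u,$$

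one finds $\mathscr V^\star_{C,D}\cap\operatorname{Im}B_e=\{0\}$ in its notation. The subspace inclusion then holds trivially, although $F=RD$ is impossible.

### B. State reconstruction with known input

Suppose the partial differential system satisfies

$$\operatorname{rank}\begin{bmatrix}sI-A(\omega)\\ C(\omega)\end{bmatrix}=n\qquad\text{on }\mathbb C^+\times\mathbb R^d .$$

Plane waves show that this condition is necessary for estimating $x$. By Theorem 7, it suffices for the Luenberger observer

$$\dot\xi=A\xi+Bu+L(\partial)(y-C\xi-Du),$$

which has order $n$ and a differential gain. On any bounded frequency band, this gain can be taken arbitrarily close to a prescribed stabilizing gain over $\mathcal D$, such as an approximation of the Kalman gain.

By transposition, every polynomial family that is stabilizable at each point of $K$ has a polynomial stabilizing state feedback. A partial differential system that is stabilizable and detectable at every frequency is thus stabilized, in $\mathcal S'$, by a differential compensator of order $n$.

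### C. Input reconstruction: $[E\ \ F]=[0\ \ I]$

In this case $\mathcal J=\mathcal R$ exactly when $D$ has a left inverse $R$ over $\mathcal R$. Necessity is read on the leading coefficient of (3). Conversely, the relations

$$\dot x=(A-BRC)x+BRy,\qquad u=Ry-RCx$$

give a proper identity with $\delta=\det(sI-A+BRC)$. This extends the full column rank condition on $D$ of [Di Loreto and Ebérard, 2023].

### D. Reconstruction with fixed order

The order of the observer cannot be bounded by a function of $d$ and of the dimensions of $x,u,y,z$. For $d=2$ and $k\ge2$, consider the scalar plant

$$\dot x=-x+u,\qquad y_1=\partial_1u-\partial_2x,\qquad y_2=\partial_2^{k-1}u-\partial_1^kx,\qquad z=\partial_1^{k-1}x .$$

Put $\sigma=s+1$. Then $\delta\in\mathcal I$ exactly when

$$\delta\,\zeta_1^{k-1}\in(\zeta_1\sigma-\zeta_2,\ \zeta_2^{k-1}\sigma-\zeta_1^k).$$

Substituting $\zeta_2=\zeta_1\sigma$ gives $\mathcal I=(\zeta_1\sigma-\zeta_2,\ \sigma^k-\zeta_1)$.

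At a functional zero with $\sigma\neq0$, the number $\sigma=\zeta_2/\zeta_1$ would be real, while $\sigma^k=\zeta_1$ is imaginary. So $\mathcal Z$ is the single point $s=-1$, $\omega=0$. Also $1\in\mathcal J$, because

$$(\sigma^k-\zeta_1)z=y_2+\sum_{j=0}^{k-2}\sigma^{k-1-j}\zeta_1^{k-2-j}\zeta_2^{\,j}\,y_1 .$$

Hence a differential observer exists.

For any observer over $\mathcal O$, the matrices (10) satisfy (5), as in the proof of Theorem 13. Here this gives $M=ND$, so $\det(sI-G)\in\mathcal I\mathcal O[s]$. At $\omega=0$, every element of this ideal is divisible by $\sigma^k$. Every strong functional observer of this first order plant thus has order at least $k$.

### E. Loss of derivatives

Spatial derivatives of the noise cannot in general be avoided, even when a nonlocal filter avoids them. For $d=1$, consider

$$\dot x_1=x_2,\qquad \dot x_2=u,\qquad y_2=(1-\partial^2)x_1,\qquad y_1=u-y_2,\qquad z=\partial x_2 .$$

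An observer over $\mathcal O$ exists, since $u$ and $x_1$ are obtained from $y$. With $\rho=\sqrt{1+\omega^2}$, equation (5) reduces to

$$N_1\,(s^2-\rho^2)+N_2\,\rho^2=i\omega s .$$

The irrational solution $N=[\,i\omega/(s+\rho)\ \ \ i\omega/\rho\,]$ is bounded on $\mathbb C^+\times\mathbb R$.

No solution that is rational in $(s,\omega)$ is bounded there. Otherwise $N(\lambda\omega,\omega)$ would tend to the same rational function of $\lambda$ as $\omega\to+\infty$ and as $\omega\to-\infty$. This function would be bounded on both half-planes, hence a constant $[c_1\ \ c_2]$. It would satisfy $c_1(\lambda^2-1)+c_2=i\lambda$, which is impossible.

## VIII. Conclusion

For constant-coefficient evolution equations on $\mathbb R^d$ with tempered signals, strong$^\star$ functional detectability characterizes the existence of a partial differential observer with coefficients in $\mathcal O$. No continuous causal estimator succeeds under a weaker condition. Two computable ideals decide existence, the need for a spatial inversion, and the optimal rate. The underlying fact is that pointwise detectable polynomial families have polynomial gains on any closed semialgebraic set. Boundary conditions, variable coefficients and the least loss of derivatives are not treated here.

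## IX. Appendix

We use the following fact [Bochnak et al., 1998, Proposition 2.6.2]. A continuous semialgebraic function of $\omega$ on a closed semialgebraic subset of a Euclidean space is bounded in modulus by $c(1+|\omega|^2)^k$, for some $c$ and $k$.

**Lemma 16.** *Let $\mathbb S$ be a Euclidean unit sphere, and let $Z\subseteq K\times\mathbb S$ be closed and semialgebraic. Let $f,g:Z\to\mathbb R$ be continuous and semialgebraic, with $g\ge0$, and with $f>0$ wherever $g=0$. Then $f+\mu g>0$ on $Z$ for some nonnegative polynomial $\mu$ in $|\omega|^2$.*

*If moreover $f>0$ wherever $|\omega|\le\varrho$, then $\mu$ can be chosen arbitrarily small for $|\omega|\le\varrho$.*

**Proof.** Only the closed set $Z'=\{f\le0\}$ matters. On it $g>0$, so $-f/g$ is continuous and semialgebraic. Hence $-f/g<c(1+|\omega|^2)^k$ on $Z'$ for some $c>0$, and this bound can serve as $\mu$.

Under the additional assumption, compactness of $\mathbb S$ gives $\varrho_2>\varrho$ with $|\omega|\ge\varrho_2$ on $Z'$. Choose $\varrho<\varrho_1<\varrho_2$, and take $\mu=(|\omega|/\varrho_1)^{2l}$ with $l$ large. $\Box$

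**Lemma 17.** *Elements of $\mathcal O$ are Fourier multipliers on $\mathcal S$ and $\mathcal S'$. Let $G$ be a Hurwitz matrix over $\mathcal O$. Then:*

*(i) $\|e^{tG(\omega)}\|$ is bounded by a polynomial in $|\omega|$, uniformly in $t\ge0$.*

*(ii) For continuous $f$, the equation $\dot\xi=G\xi+f$ has a unique solution in $\mathcal S'$ for each $\xi(0)$. This solution depends on $f$ causally and continuously in the sense of Definition 2(ii).*

*(iii) If $f\to0$, then $\xi\to0$.*

**Proof.** All derivatives of an element of $\mathcal O$ are continuous and semialgebraic, hence polynomially bounded. So it is a multiplier.

The solution $W>0$ of $G^*W+WG=-I$ is continuous and semialgebraic, and so is its inverse. Thus $\mu^{-1}I\le W\le\mu I$ for some $\mu=c(1+|\omega|^2)^k\ge1$. This gives

$$\|e^{tG}\|\le\mu\,e^{-t/(2\mu)},$$

and proves (i). Repeated use of

$$\partial_{\omega_j}e^{tG}=\int_0^te^{(t-\tau)G}\,(\partial_{\omega_j}G)\,e^{\tau G}\,d\tau$$

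bounds each $\omega$-derivative of $e^{tG}$ by $e^{-t/(2\mu)}$ times a polynomial in $t$ and $|\omega|$. Also $e^{-t/(2\mu)}\le c_l\,\mu^l(1+t)^{-l}$ for every $l$.

For $\varphi\in\mathcal S$, let $\varphi_t$ be its image under the transpose of the multiplier $e^{tG}$. By these bounds, $t\mapsto\varphi_t$ is a smooth curve in $\mathcal S$ whose seminorms are all $O((1+t)^{-2})$.

By the Banach–Steinhaus theorem, a weakly bounded family in $\mathcal S'$ is bounded by a single seminorm. This justifies differentiating $\tau\mapsto\langle\xi(\tau),\varphi_{t-\tau}\rangle$, which gives

$$\langle\xi(t),\varphi\rangle=\langle\xi(0),\varphi_t\rangle+\int_0^t\langle f(t-\tau),\varphi_\tau\rangle\,d\tau .$$

Conversely, this formula defines a solution. The continuity in (ii) and the limit in (iii) follow from the same seminorm bound and dominated convergence. $\Box$

**Lemma 18.** *Let $\mathbf A,\mathbf B$ be real polynomial matrices in several variables, with the same number of columns. Let $\mathfrak m$ be the maximal ideal of a complex point. Suppose that every real polynomial $\gamma$ for which $\gamma\mathbf B$ is a polynomial left multiple of $\mathbf A$ vanishes at this point.*

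*Then there are an integer $k$ and a $\mathbb C$-linear functional $\ell$ on complex polynomial rows such that:*

- *$\ell$ vanishes on the row module of $\mathbf A$;*
- *$\ell$ vanishes on all rows with entries in $\mathfrak m^k$;*
- *$\ell$ is nonzero on some row of $\mathbf B$.*

**Proof.** Let $\mathcal M$ be the module of complex polynomial rows modulo the row module of $\mathbf A$. By Krull's intersection theorem [Eisenbud, 1995, Corollary 5.4], some $\gamma\in1+\mathfrak m$ annihilates $\bigcap_k\mathfrak m^k\mathcal M$.

Suppose all rows of $\mathbf B$ lie in this intersection. Then $\gamma\mathbf B$ is a left multiple of $\mathbf A$. The same holds for the real and imaginary parts of $\gamma$, taken coefficientwise, and one of them is nonzero at the point. This is excluded.

So some row of $\mathbf B$ is nonzero in some quotient $\mathcal M/\mathfrak m^k\mathcal M$. Take a linear functional on that quotient which does not vanish on it. $\Box$
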